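# The Quadratic Terms Decide the Existence of Hybrid Coordinates for Trajectory Tracking on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Tubes for tracking on Lie groups are easiest to compute when feedback makes the undisturbed error dynamics linear. Huang et al. achieve this for a fully actuated multirotor with hybrid coordinates, in which every nonlinear term is matched. We determine which group-affine systems have such coordinates near the identity. We require one twice continuously differentiable chart for all references, whose inputs range over the same subspace as the control input. Such a chart exists if and only if the quadratic terms can be matched, which is a finite system of linear equations. Every solution gives an analytic chart in which the terms of all orders are matched, with an explicit radius and an explicit remainder bound for tube computation. We then classify the rigid bodies on $SE_2(3)$ whose angular rate and specific force range independently over affine subspaces. Every positive case has a closed-form chart for all attitude errors below $\pi$. For example, a body with a constant nonzero spin and one thruster has hybrid coordinates exactly when the thruster is parallel or perpendicular to the spin axis. The quadratic test is no longer valid for a single constant reference or for charts that are only once differentiable.

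## 1 Introduction

A tube certifies a planned trajectory by enclosing every tracking error that bounded disturbances can cause. Zonotopes propagate the linear part of the error dynamics exactly. Each nonlinear term must instead be bounded on the current set, and this bound enlarges the next set. The choice of error coordinates therefore affects which trajectories can be certified.

For group-affine systems, the logarithm of the error obeys a linear equation as long as the vehicle and the reference receive the same input [2]. One chart serves all references. Feedback breaks this linearity, and the controller can restore it only in the components on which an input acts. Huang et al. [1] found that the remaining unmatched term defeats all methods they tested on a fully actuated multirotor. They removed it with hybrid coordinates, which combine the logarithm of the attitude error with translational errors in the frame of the reference.

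Their construction uses the particular equations of that vehicle. We ask which group-affine systems admit any chart with the same property. A direct approach would remove the unmatched terms order by order, for all references at once, and then prove convergence. We show that only the first of these steps can fail.

### 1.1 Related Work

Barrau and Bonnabel [2] proved the log-linear property. Lin et al. [3] added inputs and cancelled the inverse Jacobian by dynamic inversion, which applies when every component has an input. Proposition 1 of [1] treats one system with unactuated components. Welde et al. [4] extend state-independent error dynamics to weakly invariant systems. These works do not characterize the systems whose nonlinear terms can all be matched.

Jakubczyk and Respondek [5] characterize static feedback linearizability of one controllable system by involutive distributions. Krener [6] treats linearization up to a given order, and Kang and Krener [7] give quadratic normal forms. Our problem concerns a family of error systems, one for each reference input, that must share a chart and need not be controllable. Section 4.3 shows that the involutivity conditions do not suffice for it.

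The closest mathematical result concerns homogeneous spaces. Nomizu [8] and Wang [9] describe invariant connections algebraically. Laurent-Gengoux and Voglaire [10] show that the isotropy action can be linearized when the obstruction to an invariant connection, the Atiyah class, vanishes. They use the exponential map of the connection. This gives our main equivalence for systems without drift, and we take the idea of a geodesic chart from this literature. A drift that moves the input subspace, such as the coupling of velocity into position, induces no flow on the homogeneous space. We therefore place the connection on the group and treat the drift as a forcing term in its Jacobi equation.

### 1.2 Contributions

This paper makes three contributions.

- A linear test that is necessary and sufficient for a local, reference-independent $C^2$ chart in which all nonlinear terms are matched (Theorem 1). It holds on every matrix Lie group and needs no controllability assumption.
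- A construction of the chart from any solution of the test, with the radius and the remainder bound that the tube algorithm of [1] requires.
- A classification of the rigid bodies whose rate and force range independently over affine subspaces, with closed-form charts (Theorem 2).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

Let $\mathcal G$ be a matrix Lie group with Lie algebra $\mathfrak g$ of dimension $n$. We treat elements of $\mathfrak g$ as matrices, use the operator norm $\|\cdot\|$ and write $\mathrm{ad}_xy=[x,y]$. A derivation is a linear map $L$ on $\mathfrak g$ with $L[x,y]=[Lx,y]+[x,Ly]$. For vectors in $\mathbb R^3$, the norm is Euclidean and $\phi^\wedge y=\phi\times y$.

### 2.2 Preliminaries

**Definition 1 (Group-affine field [2]).** A smooth vector field $f$ on $\mathcal G$ is group-affine if $f(XY)=f(X)Y+Xf(Y)-Xf(I)Y$ for all $X,Y\in\mathcal G$.

**Definition 2 (Chart).** A $C^k$ chart is a $C^k$ diffeomorphism $\Phi$ from a neighborhood of $0\in\mathfrak g$ onto a neighborhood of $I\in\mathcal G$ with $\Phi(0)=I$ and $d\Phi_0=\mathrm{id}$. Its Jacobian is $J(x)y=\Phi(x)^{-1}d\Phi_xy$.

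**Definition 3 (Product).** A product is a bilinear map $\circ$ on $\mathfrak g$ with $x\circ y-y\circ x=[x,y]$. For a derivation $L$, its defect is
$$\Delta_L(x,y)=L(x\circ y)-(Lx)\circ y-x\circ(Ly).$$

The defect is linear in $L$. It is symmetric in $x$ and $y$ because $L$ is a derivation. Products correspond to left-invariant torsion-free connections [8].

### 2.3 Problem Formulation

Fix a group-affine field $f$ and an input subspace $\mathfrak b\subset\mathfrak g$. The reference and the vehicle satisfy
$$\dot{\bar X}=f(\bar X)+\bar X\bar u,\qquad \dot X=f(X)+X(\bar u+u+w),$$
with reference input $\bar u(t)\in\mathfrak b$, control input $u(t)\in\mathfrak b$ and disturbance $w(t)\in\mathfrak g$. By Definition 1, the error $E=\bar X^{-1}X$ satisfies
$$E^{-1}\dot E=\alpha_{\bar u}(E)+u+w,\qquad \alpha_{\bar u}(E)=E^{-1}\bigl(f(E)-f(I)E\bigr)+\bar u-E^{-1}\bar uE,$$
and $\alpha_{\bar u}(EE')=E'^{-1}\alpha_{\bar u}(E)E'+\alpha_{\bar u}(E')$. The differential of $\alpha_{\bar u}$ at $I$ is $A_{\bar u}=D-\mathrm{ad}_{\bar u}$, where $D$ is the differential of $\alpha_0$. These maps are derivations, because each field $E\alpha_{\bar u}(E)$ generates automorphisms. Along any curve with $g'=g\xi$, the identity for $\alpha_{\bar u}(EE')$ gives
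$$\alpha_{\bar u}(g)'=A_{\bar u}\xi-[\xi,\alpha_{\bar u}(g)].\tag{1}$$
In a chart $E=\Phi(x)$, the error dynamics are
$$\dot x=J(x)^{-1}\bigl(\alpha_{\bar u}(\Phi(x))+u+w\bigr).\tag{2}$$

**Definition 4 (Hybrid chart).** A chart is hybrid if, for $w=0$, equation (2) gives $\dot x-A_{\bar u}x\in\mathfrak b$ for all $x$ in its domain and all $\bar u,u\in\mathfrak b$. It is hybrid to second order if, for each $\bar u$, the distance of $\dot x-A_{\bar u}x$ from $\mathfrak b$ is $o(\|x\|^2+\|x\|\|u\|)$ as $x\to0$.

A chart is thus hybrid when the affine subspaces $J(x)^{-1}(\alpha_{\bar u}(\Phi(x))+\mathfrak b)$ and $A_{\bar u}x+\mathfrak b$ coincide. They have the same dimension, so an equivalent condition is
$$J(x)(A_{\bar u}x+b)-\alpha_{\bar u}(\Phi(x))\in\mathfrak b\qquad\text{for all }\bar u,b\in\mathfrak b.\tag{3}$$
For any gain $K:\mathfrak g\to\mathfrak b$, the expression in (3) with $b=Kx$ is then an available static feedback. It yields
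$$\dot x=(A_{\bar u}+K)x+J(x)^{-1}w.\tag{4}$$
Condition (3) is affine in $\bar u$. A chart that works for one reference whose input values affinely span $\mathfrak b$ therefore works for all references.

**Problem 1.** Given $f$ and $\mathfrak b$, decide whether a $C^2$ hybrid chart exists, and construct one if it does.

## 3 Method

We first show that the quadratic terms of (2) depend on the chart only through a product. Matching them imposes linear conditions on this product. We then build a chart from the geodesics of the product and prove that the same conditions match all higher orders. Finally, we bring the closed loop into the form used for tube computation.

### 3.1 Quadratic Terms

**Lemma 1 (Second-order expansion).** Every $C^2$ chart determines a product by $J(x)y=y-x\circ y+o(\|x\|)\|y\|$. For $w=0$ and $A=A_{\bar u}$,
$$\dot x=Ax+u+x\circ u-\tfrac12\Delta_A(x,x)+o(\|x\|^2+\|x\|\|u\|).\tag{5}$$

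*Proof.* We compare the chart with the exponential map. Write $\log\Phi(x)=x+\frac12Q(x,x)+o(\|x\|^2)$ with $Q$ symmetric. The Jacobian of the exponential map is $I-\frac12\mathrm{ad}_x+O(\|x\|^2)$, so the first claim holds with $x\circ y=\frac12[x,y]-Q(x,y)$.

Integrating (1) along $\exp(sy)$ gives $\alpha_{\bar u}(\exp y)=Ay-\frac12[y,Ay]+O(\|y\|^3)$. Hence
$$J(x)Ax-\alpha_{\bar u}(\Phi(x))=Q(x,Ax)-\tfrac12AQ(x,x)+o(\|x\|^2).$$
The quadratic term on the right is $\frac12\Delta_A(x,x)$. Inserting this into (2) gives (5). ∎

**Definition 5 (Admissible product).** A product is admissible for $(D,\mathfrak b)$ if, for all $x,y\in\mathfrak g$ and $b\in\mathfrak b$,
$$x\circ b\in\mathfrak b,\qquad \Delta_{\mathrm{ad}_b}(x,y)\in\mathfrak b,\qquad \Delta_D(x,y)\in\mathfrak b.\tag{6}$$

It suffices to impose (6) on basis vectors. The result is a system of linear equations for the $n^2(n+1)/2$ coefficients of the symmetric part of the product. Its data are $D$, $\mathfrak b$ and the structure constants.

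### 3.2 Geodesic Chart

Given a product and $x\in\mathfrak g$, we solve
$$\xi'=-\xi\circ\xi,\qquad g'=g\xi,\qquad \xi(0)=x,\qquad g(0)=I,\tag{7}$$
in an auxiliary variable $s$ and set $\Phi(x)=g(1)$. We call $\Phi$ the geodesic chart. Let $\partial$ denote the derivative with respect to $x$ in a direction $y$, and let $\zeta=\partial\xi$ and $\eta=g^{-1}\partial g$. Then
$$\zeta'=-\xi\circ\zeta-\zeta\circ\xi,\qquad \eta'=\zeta-[\xi,\eta],\qquad \zeta(0)=y,\qquad\eta(0)=0,\tag{8}$$
and $J(x)y=\eta(1)$.

**Lemma 2 (Radius and remainder).** Let $c\ge1$ satisfy $\|x\circ y\|\le c\|x\|\|y\|$ for all $x,y$. Then $\Phi$ is an analytic chart on the ball $c\|x\|<1/4$, and on this ball
$$\|J(x)^{-1}y-y-x\circ y\|\le14\,c^2\|x\|^2\|y\|.\tag{9}$$

*Proof.* We bound the Taylor coefficients in $s$, which we mark by subscripts. Let $r=c\|x\|$ and $\gamma=\partial g$, so that $\gamma'=\gamma\xi+g\zeta$. Induction on $k$ in this equation, (7) and (8), with $\|[\xi,\eta]\|\le2c\|\xi\|\|\eta\|$, gives
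$$\|\xi_k\|\le r^k\|x\|,\qquad \|g_k\|\le r^k,\qquad \|\zeta_k\|,\ \|\eta_{k+1}\|,\ \|\gamma_{k+1}\|\le(k+1)r^k\|y\|.$$
The solution therefore exists on $[0,1]$ for $r<1$, and it depends analytically on $x$. Since $\gamma_0=0$ and $\gamma_1=y$, we have for $r<1/4$
$$\|d\Phi_xy-y\|\le\bigl((1-r)^{-2}-1\bigr)\|y\|\le\tfrac79\|y\|.$$
Thus $\Phi$ is an injective local diffeomorphism on this convex ball.

Equation (8) gives $\eta_1=y$ and $\eta_2=-x\circ y$. Write $J(x)=I-N$ and $\varepsilon=(1-r)^{-2}-1-2r$. Then $\|Ny-x\circ y\|\le\varepsilon\|y\|$ and $\|N\|\le j:=r+\varepsilon\le19/36$. The Neumann series bounds the left side of (9) by $\|y\|$ times
$$\varepsilon+\frac{j^2}{1-j}=\frac1{1-j}-1-r.$$
This is a power series in $r$ with nonnegative coefficients that starts at order two. Its quotient by $r^2$ is therefore at most its value $236/17<14$ at $r=1/4$. ∎

### 3.3 Exact Matching

**Theorem 1 (Quadratic test).** For every group-affine field $f$ and every input subspace $\mathfrak b$, the following are equivalent.

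1. Some $C^2$ chart is hybrid to second order.
2. The linear system (6) has a solution.
3. Some analytic chart is hybrid.

Moreover, the geodesic chart of every admissible product is hybrid on the ball of Lemma 2.

*Proof.* Item 3 implies item 1. Assume item 1 and take the product of the chart. Setting $u=0$ in (5) gives $\Delta_{A_{\bar u}}(x,x)\in\mathfrak b$ for all $x$ and $\bar u$. Symmetry of the defect and its linearity in the derivation give the last two conditions of (6). Fixing $u$ and letting $x\to0$ gives the first.

Now let the product be admissible. We show that the expression in (3) is the end value of a linear differential equation that never leaves $\mathfrak b$. Fix $x$ in the ball and $\bar u,b\in\mathfrak b$. Write $A=A_{\bar u}$, solve (8) with $y=Ax+b$, and set
$$p=\eta-\alpha_{\bar u}(g),\qquad \tilde\zeta=\zeta-A\xi.$$
Then $p(1)$ is the expression in (3). Equations (1), (7) and (8) give
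$$p'=\tilde\zeta-[\xi,p],\qquad \tilde\zeta'=-\xi\circ\tilde\zeta-\tilde\zeta\circ\xi+\Delta_A(\xi,\xi).$$
The term $\tilde\zeta\circ\xi$ need not lie in $\mathfrak b$ when $\tilde\zeta$ does. We remove it with the variable $q=\tilde\zeta+p\circ\xi$, for which
$$p'=q-\xi\circ p,$$
$$q'=-\xi\circ q+\xi\circ(p\circ\xi)+[p,\xi]\circ\xi-p\circ(\xi\circ\xi)+\Delta_A(\xi,\xi).$$
Substituting $p\circ z=z\circ p+[p,z]$ for $z=\xi$ and $z=\xi\circ\xi$ turns the second equation into
$$q'=-\xi\circ q+\xi\circ(\xi\circ p)-(\xi\circ\xi)\circ p-\Delta_{\mathrm{ad}_p}(\xi,\xi)+\Delta_A(\xi,\xi).$$
For the given curve $\xi(s)$, this is an inhomogeneous linear system in $(p,q)$. By (6), every term of $p'$ and $q'$ lies in $\mathfrak b$ whenever $p,q\in\mathfrak b$. The initial value $(0,b)$ lies in $\mathfrak b\times\mathfrak b$. By uniqueness, the solution stays in $\mathfrak b\times\mathfrak b$, so $p(1)\in\mathfrak b$. ∎

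Theorem 1 solves Problem 1. If (6) has no solution, its least-squares residual is positive. By (5), this residual bounds the coefficients of the unmatched quadratic terms from below in every $C^2$ chart. There is no intermediate case in which the best chart leaves only cubic terms.

### 3.4 Tube Computation

In the geodesic chart of an admissible product, (4) and (9) give
$$\dot x=(A_{\bar u}+K)x+w+x\circ w+\tau(x,w),\qquad \|\tau\|\le14c^2\|x\|^2\|w\|.$$
These are the linear, input, bilinear and remainder terms on which Algorithm 1 of [1] operates. Its soundness proof uses only this form, a remainder bound on the a priori box, and the inclusion of that box in the domain of the chart. The algorithm thus applies to every system that passes the test, with the domain check $c\|x\|<1/4$. This generic radius can be much smaller than the domain of a closed-form chart.

By Lemma 1 and Theorem 1, the bilinear terms of $C^2$ hybrid charts are exactly those of admissible products. For a basis $(e_i)$ and boxes $|x_i|\le R_i$, $|w_j|\le\sigma_j$, the elementwise bound on the bilinear term used in [1] is $\sum_{i,j}R_i\sigma_j|e_i\circ e_j|$. Minimizing a nonnegative weighted sum of its entries over all $C^2$ hybrid charts is therefore a linear program.

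## 4 Case Studies

### 4.1 Setup

We apply the test to the rigid body
$$\dot R=R\omega^\wedge,\qquad\dot v=Ra+\mathsf g,\qquad\dot p=v$$
on $SE_2(3)$, with constant gravity $\mathsf g$. The inputs of the vehicle and of the reference range over affine subspaces of $\mathbb R^3$,
$$\omega\in\mathcal W=\omega_0+\Omega,\qquad a\in\mathcal F=a_0+F.$$
The offsets belong to $f$. The error consists of $C=\bar R^\top R$, $\nu=\bar R^\top(v-\bar v)$ and $\rho=\bar R^\top(p-\bar p)$, and without disturbance
$$\dot C=C\omega^\wedge-\bar\omega^\wedge C,\qquad\dot\nu=-\bar\omega\times\nu+Ca-\bar a,\qquad\dot\rho=-\bar\omega\times\rho+\nu.$$
Let $\theta$ be the rotation angle of $C$. Writing elements of $\mathfrak g$ as triples, we have $\mathfrak b=\{(\omega,a,0):\omega\in\Omega,\ a\in F\}$ and
$$D(\phi,\nu,\rho)=(-\omega_0\times\phi,\ -\omega_0\times\nu+\phi\times a_0,\ -\omega_0\times\rho+\nu),$$
$$[(\phi,\nu,\rho),(\phi',\nu',\rho')]=(\phi\times\phi',\ \phi\times\nu'-\phi'\times\nu,\ \phi\times\rho'-\phi'\times\rho).$$
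The map $A_{\bar u}$ is $D$ with $(\bar\omega,\bar a)$ in place of $(\omega_0,a_0)$.

**Theorem 2 (Rigid bodies).** A $C^2$ hybrid chart exists if and only if $(\mathcal W,\mathcal F)$ appears in the following table. In each listed case, there is an analytic hybrid chart that covers all errors with $\theta<\pi$.

| Rates $\mathcal W$ | Specific forces $\mathcal F$ |
|---|---|
| $\mathbb R^3$ | $\{0\}$ or $\mathbb R^3$ |
| a line $\mathbb Re$ through the origin | a point of $\mathbb Re$, the line $\mathbb Re$, the plane $e^\perp$, or $\mathbb R^3$ |
| $\{0\}$ | any point or any linear subspace |
| $\{\omega_0\}$ with $\omega_0\ne0$ | any point, any line parallel to $\omega_0$, any line or plane contained in $\omega_0^\perp$, or $\mathbb R^3$ |

The multirotor of [1] is the case $\mathcal W=\mathcal F=\mathbb R^3$. Sections 4.2 and 4.3 prove the two directions of the theorem.

Both directions use a shift in the last row. Replacing $p$ by the body point $p+Rd$ multiplies $X$ on the right by the constant translation $Z=(I,\omega_0\times d,d)$. It adds $\omega_0\times(\omega_0\times d)$ to the specific force and conjugates the error by $Z$. This conjugation fixes $\mathfrak b$ and $C$, so it carries hybrid charts to hybrid charts. In the last row, we may therefore translate $\mathcal F$ by any vector of $\omega_0^\perp$.

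### 4.2 Closed-Form Charts

*Proof of sufficiency.* If both sets are points, the logarithm is hybrid [2]. In the first row, the coordinates $((\log C)^\vee,\nu,\rho)$ of [1] are hybrid, as the error equations show. In every other case, we choose a unit vector $e$ with $\mathcal W\subset\mathbb Re$. In the third row, $e$ is the direction of $\mathcal F$ if it is a line and its normal if it is a plane.

We split the attitude error into swing and twist,
$$C=ST,\qquad S=\exp(\phi_\perp^\wedge),\qquad T=\exp(\psi e^\wedge),\qquad\phi=\phi_\perp+\psi e,$$
with $\phi_\perp\perp e$ and $\vartheta=\|\phi_\perp\|$. Since $\cos\frac\theta2=\cos\frac\vartheta2\cos\frac\psi2$, the set $\{\vartheta<\pi,\ |\psi|<\pi\}$ parametrizes $\{\theta<\pi\}$. Both rates are parallel to $e$, so $\dot\phi=-\bar\omega\times\phi+\omega-\bar\omega$ exactly. The rotated axis is
$$m=Ce=\cos\vartheta\,e+\tfrac{\sin\vartheta}{\vartheta}\,\phi\times e.$$

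We use the coordinates $(\phi,M\nu,M\rho)$, where $M(\phi)$ is analytic and invertible with $M(0)=I$. Each $M$ below satisfies $M(P\phi)=PM(\phi)P^\top$ for rotations $P$ about $e$, and it is independent of $\psi$ unless the rate is constant. Hence $\dot M=M\bar\omega^\wedge-\bar\omega^\wedge M$. The position row is then linear, and the velocity row is matched if
$$M(Ca-\bar a)-\phi\times\bar a\in F\qquad\text{for all }a,\bar a\in\mathcal F.\tag{10}$$
After the shift, four cases remain.

*The whole space.* Take $M=I$.

*A point of $\mathbb Re$.* Take $M=J_l^{-1}$ with $J_l=\int_0^1\exp(s\phi_\perp^\wedge)\,ds$, which is invertible for $\vartheta<\pi$. Then $Ce-e=J_l(\phi\times e)$ gives (10).

*The line $\mathbb Re$ or the plane $e^\perp$.* Take $M=\frac{\vartheta}{\sin\vartheta}S^\top$. The matrix $MC$ is a multiple of $T$ and preserves both sets. For the line, $Me=\vartheta\cot\vartheta\,e-\phi\times e$ gives (10). For the plane, (10) follows from $e^\top M\bar a=(\phi\times e)^\top\bar a=-e^\top(\phi\times\bar a)$.

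*A line through the origin in $e^\perp$, with constant rate.* Take
$$My=\frac{\psi}{\sin\psi}\,T^\top\Pi y+\frac{\vartheta}{\sin\vartheta}\,(m^\top y)\,e,\qquad \Pi y=y-\frac{e^\top y}{1+e^\top m}(e+m).$$
Here $\Pi$ projects onto $e^\perp$ along $e+m$. Since $m^\top(e+m)>0$, the matrix $M$ is invertible. On $m^\perp$, the map $\Pi$ agrees with the reflection across $(e+m)^\perp$. So does $S^\top$, which is the reflection across $m^\perp$ followed by that reflection. For $a,\bar a\in e^\perp$, we obtain
$$MCa=\tfrac{\psi}{\sin\psi}\,a,\qquad M\bar a=\psi\cot\psi\,\bar a-\psi\,e\times\bar a-\phi_\perp\times\bar a.$$
The left side of (10) is thus $\frac{\psi}{\sin\psi}(a-\cos\psi\,\bar a)\in F$. ∎

### 4.3 Obstructions

For the converse, we propagate (6) along the subspaces $\mathfrak b_0=\mathfrak b$ and $\mathfrak b_{k+1}=\mathfrak b_k+D\mathfrak b_k$. The following lemma holds for every group-affine system.

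**Lemma 3 (Propagation).** A product that is admissible for $(D,\mathfrak b)$ is admissible for every $(D,\mathfrak b_k)$. Each $\mathfrak b_k$ is then a subalgebra, and for $t\in\mathfrak b_k$ and $x\in\mathfrak g$,
$$t\circ x+x\circ t\equiv[t,x]\pmod{\mathfrak b_k}.\tag{11}$$

*Proof.* The first condition of (6) gives $[b,b']=b\circ b'-b'\circ b\in\mathfrak b$, and it gives (11) for $k=0$. By induction, it remains to prove admissibility for $\mathfrak b_1$. For $b\in\mathfrak b$,
$$x\circ Db=D(x\circ b)-(Dx)\circ b-\Delta_D(x,b)\in\mathfrak b_1.$$
Linear maps act on bilinear maps by $(L*P)(x,y)=LP(x,y)-P(Lx,y)-P(x,Ly)$, and this action respects commutators. Since $\mathrm{ad}_{Db}=[D,\mathrm{ad}_b]$,
$$\Delta_{\mathrm{ad}_{Db}}=D*\Delta_{\mathrm{ad}_b}-\mathrm{ad}_b*\Delta_D.$$
This map takes values in $\mathfrak b+D\mathfrak b+[b,\mathfrak b]=\mathfrak b_1$. ∎

*Proof of necessity in Theorem 2.* Theorem 1 provides an admissible product. We exclude the unlisted cases in four steps.

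*Step 1, variable rates.* Let $\Omega\ne0$. The rotation parts of $\mathfrak b$ and $\mathfrak b_1$ are $\Omega$ and $\Omega+\omega_0^\wedge\Omega$. Both are subalgebras of $\mathfrak{so}(3)$, so neither has dimension two. Hence $\Omega$ is a line $\mathbb Re$ or $\mathbb R^3$, and $\omega_0\in\Omega$. We may take $\omega_0=0$.

The velocity parts of $\mathfrak b$ and $\mathfrak b_1$ are $F$ and $F+\Omega^\wedge a_0$, and both must be invariant under $\Omega^\wedge$. For $\Omega=\mathbb R^3$, this leaves $\mathcal F=\{0\}$ and $\mathcal F=\mathbb R^3$. For $\Omega=\mathbb Re$, the space $F$ is $0$, $\mathbb Re$, $e^\perp$ or $\mathbb R^3$, and the first two cases force $e\times a_0=0$. Step 2 treats $F=e^\perp$.

*Step 2, offsets of the force.* Suppose that $\mathcal W\subset\mathbb Re$, $0\ne F\subset e^\perp$ and $a_0=\kappa e$ for a unit vector $e$. We show that $\kappa=0$. The functional $\ell(\phi,\nu,\rho)=e^\top\nu$ vanishes on $\mathfrak b$ and on the range of $D$, and hence on every $\mathfrak b_k$. The last condition of (6) gives
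$$\ell\bigl((Dx)\circ x+x\circ(Dx)\bigr)=0.\tag{12}$$
For a unit vector $\phi\perp e$, let $x=(\phi,0,0)$ and $t=(0,\kappa\,\phi\times e,0)$. Then $\ell([t,x])=\kappa$.

If $\omega_0=0$, choose $\phi$ with $\phi\times e\in F$. Then $Dx=t\in\mathfrak b$, and (11) and (12) give $\kappa=0$.

Otherwise $\omega_0=\varpi e\ne0$. For $0\ne a\in F$, we have $(D^2+\varpi^2)(0,a,0)=(0,0,-2\omega_0\times a)$. Applying $D$ shows that some $\mathfrak b_k$ contains $(0,0,a)$, and hence $(0,\omega_0\times a,0)$. This $\mathfrak b_k$ contains $t$ for every $\phi$. Take orthonormal $\phi_1,\phi_2$ with $\phi_1\times\phi_2=e$. Then $Dx_1=-\varpi x_2+t_1$ and $Dx_2=\varpi x_1+t_2$. In the sum of (12) for $x_1$ and $x_2$, the terms with $\varpi$ cancel, and (11) gives $2\kappa=0$.

This completes the second row. It completes the third row by choosing $a_0\perp F$. After the shift, it also settles the last row when $F\subset\omega_0^\perp$.

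*Step 3, planes not perpendicular to the spin.* From now on, $\Omega=0$ and $\omega_0\ne0$. Every $\mathfrak b_k$ consists of translations $t=(\nu,\rho)$, on which we let cross products act componentwise. Fix $\phi\in\mathbb R^3$, let $x=(\phi,0,0)$, and let $z$ be the rotation part of $x\circ x$. If $t$ and $\phi\times t$ lie in $\mathfrak b_k$, then $\Delta_{\mathrm{ad}_t}(x,x)\in\mathfrak b_k$ and (11) give
$$z\times t+\phi\times(\phi\times t)\in\mathfrak b_k.\tag{13}$$

Let $F\neq\omega_0^\perp$ be a plane. Choose axes with $F=\mathrm{span}(e_1,e_2)$ and $\omega_0=(0,\omega_2,\omega_3)$, so that $\omega_2\ne0$. Then
$$\mathfrak b_1=\{(\nu,\rho):\rho_3=0,\ \nu_3=\omega_2\rho_1\}.$$
Take $\phi=e_3$. For $t=(a,0)$ with $a\in F$, (13) gives $z\times a\in F$, so $z$ is parallel to $e_3$. For $t=(\omega_2e_3,e_1)$, both $e_3\times t=(0,e_2)$ and $z\times t$ lie in $\mathfrak b_1$. However, $e_3\times(e_3\times t)=(0,-e_1)$ does not, which contradicts (13).

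*Step 4, oblique lines.* Choose axes with $\omega_0=\varpi e_3$ and $F=\mathbb Ra$, where $a=(a_1,0,a_3)$ and $a_1a_3\ne0$. For $t_0=(a,0)$, we have $e^{sD}t_0=(a(s),s\,a(s))$ with $a(s)=(a_1\cos\varpi s,-a_1\sin\varpi s,a_3)$. Define
$$\ell(\nu,\rho)=\ell_1^\top\nu+\ell_2^\top\rho,\qquad\ell_1=3e_2,\qquad\ell_2=\varpi\bigl(e_1+\tfrac{2a_1}{a_3}e_3\bigr).$$
Then
$$\ell(e^{sD}t_0)=a_1(2\varpi s+\varpi s\cos\varpi s-3\sin\varpi s)=\tfrac{a_1}{60}(\varpi s)^5+O(s^7).$$
So $\ell$ vanishes on $\mathfrak b_4$ but not on $D^5t_0$. The chain therefore increases strictly up to $\mathfrak b_5$, and $\mathfrak b_4$ is the hyperplane $\ker\ell$ in the space of translations. By (13), for each $\phi$ there are scalars $\lambda,\mu$ with
$$\ell\bigl(z\times t+\phi\times(\phi\times t)\bigr)=\lambda\,\ell(t)+\mu\,\ell(\phi\times t)\qquad\text{for all translations }t.$$
Inserting $t=(\ell_1,0)$ and $t=(0,\ell_2)$ gives $-\|\phi\times\ell_i\|^2=\lambda\|\ell_i\|^2$ for $i=1,2$. The choice $\phi=\ell_1$ forces $\lambda=0$ and then $\ell_1\times\ell_2=0$, which is false. ∎

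In Steps 3 and 4, every $\mathfrak b_k$ is abelian, so all the associated invariant distributions are involutive. Involutivity also fails to suffice under controllability. In $\mathfrak{sl}(2)$ with its standard basis $h,n_+,n_-$, let $\mathfrak b=\mathrm{span}(h,n_+)$ and $f(X)=Xn_-$. The conditions of [5] hold for every constant reference input. Yet $x\circ\mathfrak b\subset\mathfrak b$ implies $\Delta_{\mathrm{ad}_{n_+}}(n_-,n_-)\equiv-[h,n_-]=2n_-\pmod{\mathfrak b}$, so (6) has no solution.

The ordinary quadrotor, with $\mathcal W=\mathbb R^3$ and $\mathcal F=\mathbb Re$, is absent from the table. The classical thrust extension [11] repairs this within the group-affine class. Treat the thrust $\tau>0$ as a state with input $\lambda=\dot\tau/\tau$, and replace $R$ by $\tau R$ in the group element. With $Y=(\tau/\bar\tau)C$ and the translational errors divided by $\bar\tau$,
$$\dot\nu=-(\bar\lambda I+\bar\omega^\wedge)\nu+Ye-e,\qquad\dot\rho=-(\bar\lambda I+\bar\omega^\wedge)\rho+\nu.$$
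All four components of $Y$ have an input, so $(Ye-e,\psi,\nu,\rho)$ are hybrid coordinates for $\theta<\pi$.

### 4.4 Ablation

Theorem 1 assumes that the chart serves all references and has two derivatives. Neither assumption can be removed. Our examples embed the classical resonant node in a group-affine system.

**Proposition 1.** For every $k\ge2$, there is a group-affine system of dimension $k+1$ with the following properties.

1. For the single reference input $\bar u=0$, some analytic chart has unmatched terms only of order $k$, but no $C^k$ chart matches all terms.
2. For $k=2$, the system has a $C^1$ hybrid chart, although (6) has no solution.

*Proof.* Let $\mathcal G$ consist of the maps $(s,y)\mapsto(s+d,\ y+P(s))$ with $P$ a polynomial of degree less than $k$. It is a matrix group through its action on the span of $1,s,\dots,s^{k-1},y$. The flow $\Psi_t(s,y)=(e^ts,\ e^{kt}(y+ts^k))$ fixes the origin. It normalizes $\mathcal G$, because $(s+d)^k-s^k$ has degree less than $k$. Let $f$ generate the automorphisms $E\mapsto\Psi_tE\Psi_t^{-1}$, and let $\mathfrak b$ be the Lie algebra of the stabilizer of the origin. Its elements are the fields $\bar u(s)\partial_y$ with $\bar u(0)=0$.

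In the chart given by $d$ and the coefficients of $P$, the unactuated coordinates are $(s,y)=E(0,0)=(d,P(0))$. They satisfy
$$\dot s=s,\qquad\dot y=ky+s^k-\bar u(s).$$
For $\bar u=0$, the only unmatched term is $s^k$. Suppose that a $C^k$ chart matches all terms. Its coordinate $Y$ tangent to $y$ then satisfies $\dot Y=kY$ for every $u$. So $Y$ depends locally only on $(s,y)$, and $Y\circ\Psi_t=e^{kt}Y$. Let $\beta$ be the coefficient of $s^k$ in $Y(s,0)$. Comparing the coefficients of $s^k$ on $y=0$ gives $\beta+t=\beta$ for all small $t$, a contradiction.

For $k=2$, Theorem 1 thus shows that (6) has no solution. However, $Y=y-s^2\log|s|$ is $C^1$ and satisfies $\dot Y=2Y-\bar u(s)$, where $\bar u(s)$ is linear in $s$. Replacing $y$ by $Y$ gives a $C^1$ hybrid chart. ∎

## 5 Conclusion

A group-affine system has a local $C^2$ hybrid chart for all references exactly when one finite linear system is solvable. The geodesics of any solution match the nonlinear terms of every order, and the resulting closed loop has the form required by the zonotope algorithm of [1]. For rigid bodies with independent affine sets of rates and forces, we found all solvable cases and gave charts for all attitude errors below $\pi$. The results are structural, and we have not measured the tightness of the tubes in the new charts. The largest possible domain of a hybrid chart on a general group remains open.
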